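# The Accuracy of Gossip at Every Time: Return-Probability Bounds for Independent and Reversible Markov Contacts

Claude

*Autonomous unpublished manuscript*

***Abstract*—** Sensors holding independent noisy readings of one quantity can reduce their errors by gossip, that is, by repeatedly averaging with each other. The standard analysis describes the worst input through one eigenvalue and assumes that contacts are independent over time. We bound the mean-square error from both sides, at every time and on every network, by the return probability of a single random walk.

Let $D(t)$ be the mean-square disagreement under unit-variance noise, and let $R(t)$ be the average return probability of the walk, minus $1/n$. For independent Poisson contacts we prove $R(2t)\le D(t)\le R(t)$. The upper bound is an identity on the complete graph. If these contacts are pairwise, the same comparison holds for the worst node, up to a factor of 6.

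We then let the contacts be driven by any stationary, reversible, finite-state Markov chain, as in common models of mobility and fading. The lower bound persists, and $D(t)\le R(s)+e^{-t/(9s)}$ for all $s>0$. Neither the number of nodes nor the size or mixing time of the chain enters. This loses a factor of $\log(1/\delta)$ in the time to reach error $\delta$, and we show that the loss is unavoidable in general. We apply the results to the local design of gossip algorithms, to geometric random graphs, and to gossip driven by a single token.

## I. INTRODUCTION

Suppose that $n$ sensors measure the same temperature, each with an independent error of variance 1. The average of the readings has variance $1/n$, and the sensors can approach it without central control by averaging with their neighbors again and again. This example motivates the study of gossip by Boyd, Ghosh, Prabhakar and Shah [BGPS05]. They showed that the averaging time for the worst input is set by one eigenvalue, and they related it to the mixing of a random walk.

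Two basic questions lie outside that analysis. The first is how good the estimates are at a given time. Sensor noise puts only a $1/n$ fraction of its energy on the slowest eigenvector, so the error may be small long before the slowest eigenvalue matters. The second is what happens when the topology changes. Tolerance of moving nodes and failing links is a main reason to use gossip. But such changes make successive contacts dependent, and the usual second-moment recursion no longer closes.

We answer both questions with one quantity. Follow a packet that, whenever its holder takes part in an averaging step, passes to a uniformly chosen participant. The accuracy of gossip is governed by the probability that this packet is back at the node where it started. This is not automatic. The return probability is a first moment of a product of random matrices, while the error is a second moment, and the factors do not commute.

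### A. Problem Formulation and Definitions

There are $n\ge2$ nodes. Node $i$ starts with $x_i(0)=\theta+\xi_i$. The $\xi_i$ have mean 0 and variance 1, and are independent of each other and of the contacts. Let $x_{\rm ave}$ be the average of the initial values, and put $y(t)=x(t)-x_{\rm ave}\mathbf 1$. Time is continuous. We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix.

- **Contact process.** An *averaging matrix* $W$ replaces the values in each block of some partition of the nodes by their mean. It is an orthogonal projection. The network has a state $Z_t$ in a finite set. In state $z$, at rate $a(z,z',W)$, the state becomes $z'$ (possibly $z'=z$) and $x$ becomes $Wx$. The initial state has a stationary law $\pi>0$. The process is *pairwise* if it uses only $I$ and the matrices
$$W_{ij}=I-v_{ij}v_{ij}^T,\qquad v_{ij}=(e_i-e_j)/\sqrt2 .$$

- **Reversible contacts.** The process is *reversible* if $c(z,z',W)=\pi(z)a(z,z',W)$ is symmetric in $z,z'$. For example, $Z_t$ may be any reversible chain of node positions or link states, with contacts occurring at rates that are arbitrary functions of $Z_t$. The *symmetrization* of a general process has the same $\pi$, with $c$ replaced by its average over the two orders of $z,z'$.

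- **Independent contacts.** If there is only one state, each $W$ is applied at the times of a Poisson process of some rate $a_W$. The *Laplacian* is then $L=\sum_Wa_W(I-W)$. In the algorithm $\mathcal A(P)$ of [BGPS05], $P$ is a stochastic matrix supported on the edges of a graph, and node $i$ calls $j$ at rate $P_{ij}$. Its Laplacian is $L(P)=\sum_{i,j}P_{ij}v_{ij}v_{ij}^T$. In the *natural* algorithm each row of $P$ is uniform on the neighbors.

- **The random walk.** Whenever $W$ is applied, the walk jumps to a uniform node of its current block.

*Definition 1:* Let $D_i(t)=E[y_i(t)^2]$. Let $R_i(t)+1/n$ be the probability, over both the contacts and the walk, that the walk started at $i$ is at $i$ at time $t$. Let $D(t)$ and $R(t)$ be the averages of $D_i(t)$ and $R_i(t)$ over $i$. The *estimation time* and the *return time* are
$$T_{\rm est}(\delta)=\inf\{t:D(t)\le\delta\},\qquad T_{\rm ret}(\delta)=\inf\{t:R(t)\le\delta\}.$$

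The mean-square error of node $i$ in estimating $\theta$ is $D_i(t)+1/n$.

Write $x(t)=M(t)x(0)$. Given the contacts, $M(t)_{ji}$ is the probability that the walk goes from $i$ to $j$. Every averaging matrix fixes $\mathbf 1$ and preserves $H=\mathbf 1^\perp$. **From now on, matrices, traces and eigenvalues are taken on $H$** unless we say otherwise. Since $y(0)$ has identity covariance on $H$,
$$nD(t)=E\|M(t)\|^2,\qquad nR(t)=E\operatorname{tr}M(t).\tag{1}$$
For independent contacts $EM(t)=e^{-tL}$. Thus, with $u_i=e_i-\mathbf 1/n$,
$$nR(t)=\operatorname{tr}e^{-tL},\qquad R_i(t)=u_i^Te^{-tL}u_i.\tag{2}$$

As in [BGPS05], the *averaging time* $T_{\rm ave}(\epsilon)$ is the infimum of the times $t$ at which $\Pr(\|y(t)\|\ge\epsilon\|x(0)\|)\le\epsilon$ for every fixed $x(0)\ne0$. For every contact process and $0<\epsilon<1$,
$$T_{\rm est}(2\epsilon)\le T_{\rm ave}(\epsilon)\le T_{\rm est}(\epsilon^3/n).\tag{3}$$
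The right side is Markov's inequality. For the left side, the defining condition gives $E\|M(t)y\|^2\le\epsilon^2+\epsilon$ for each unit $y\in H$, and we sum over a basis.

### B. Previous Results

The general result on gossip is due to [BGPS05]; see [AL12] for continuous time.

*Theorem 1:* Let $\lambda>0$ be the least eigenvalue of $L(P)$. Under $\mathcal A(P)$, $E\|y(t)\|^2\le e^{-\lambda t}\|y(0)\|^2$ for every fixed input, and $T_{\rm ave}(\epsilon)=\Theta(\lambda^{-1}\log\epsilon^{-1})$ for small $\epsilon$.

The closest result that uses the whole spectrum is due to Vizuete, Frasca and Panteley [VFP21].

*Theorem 2:* Consider discrete-time consensus with IID symmetric matrices $W$, with unit noise added at every step. The steady-state mean-square disagreement lies between $\frac1n\operatorname{tr}(I-(EW)^2)^{-1}$ and $\frac1n\operatorname{tr}(I-E[W^2])^{-1}$.

In our terms, this compares $D$ with $R$ after summing over all times. Bounds at individual times are known under geometric hypotheses, such as a Nash inequality [QS23] or a spectral dimension [BBG20], the latter with a logarithmic loss. Precise results are known for complete graphs [CDSZ22], hypercubes [CQS23], tori [Sau24] and random regular graphs [CQS26]. Elboim, Peres and Peretz [EPP25] treat random initial values and give bounds for the worst graph.

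For Markovian topologies there are criteria for convergence [MBS13]. Sarwate and Dimakis [SD12] obtain rates for mobile nodes whose positions are redrawn independently in each slot, and leave time-correlated mobility for future work. The difficulty is known in the study of random walks in dynamic environments as the passage from annealed to quenched estimates. See [HS20] and [PSS20] for dynamical percolation, and [MO16] for heat-kernel bounds on the lattice. We know of no earlier comparison of $D$ with $R$ that holds at each time on all networks.

### C. Our Results

*Theorem 3:* Suppose that the contacts are independent. Then, for all $t\ge0$,
$$R(2t)\le D(t)\le R(t).\tag{4}$$
If they are also pairwise, then
$$\max_iR_i(2t)\le\max_iD_i(t)\le6\max_iR_i(t).\tag{5}$$
If in addition the noise is Gaussian, then, for all $u>0$,
$$\Pr\big(\|y(t)\|^2\ge2nR(t)+4u\big)\le e^{-u}.\tag{6}$$

Note that $R(2t)$ is exactly the mean-square disagreement of the deterministic flow $\dot x=-Lx$. So randomizing the contacts costs at most a factor of two in time, at every accuracy. On the complete graph with equal rates, $L$ is a multiple of $I$ and $D=R$, so the factor two is attained.

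Let $T_{\rm unif}(\eta)$ be the first time at which all transition probabilities of the walk are within $\eta/n$ of $1/n$. Since $e^{-tL}$ is positive semidefinite, the largest deviation is on the diagonal. Hence (5) gives the following.

*Corollary 1:* For independent pairwise contacts, the first time at which every node estimates $\theta$ with mean-square error at most $(1+\eta)/n$ lies between $\frac12T_{\rm unif}(\eta)$ and $T_{\rm unif}(\eta/6)$.

Our second main result removes the independence of the contacts.

*Theorem 4:* For every reversible contact process and all $s,t>0$,
$$R(2t)\le D(t)\le R(s)+e^{-t/(9s)}.\tag{7}$$
For $0<\delta<1$ and $J=\lceil\log_2\delta^{-1}\rceil$,
$$\tfrac12T_{\rm ret}(\delta)\le T_{\rm est}(\delta)\le13\sum_{j=0}^{J-1}T_{\rm ret}(2^{j-1}\delta)\le13J\,T_{\rm ret}(\delta/2).\tag{8}$$
The upper bounds also hold for a non-reversible contact process, with $R$ and $T_{\rm ret}$ taken from its symmetrization.

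The network state may have exponentially many values and may mix arbitrarily slowly. It enters only through the probability that one packet returns. If $T_{\rm ret}(\delta)\le A\delta^{-\beta}$ for all $\delta$, with $\beta>0$, the sum in (8) is geometric, and $T_{\rm est}$ obeys the same power law. By (3), the theorem also bounds the worst-case averaging time from both sides. In general, the logarithm in (8) is needed.

*Theorem 5:* For arbitrarily small $\delta$, there is a reversible pairwise process on three nodes with
$$T_{\rm est}(\delta)\ge10^{-3}\log(1/\delta)\,T_{\rm ret}(\delta^2)\qquad\text{and}\qquad 0<T_{\rm ret}(\delta^2)<\infty.$$

Theorem 3 is proved in Section II, and Theorems 4 and 5 in Section III. Section IV treats the design of the most accurate algorithm for a given deadline. Section V gives applications.

## II. PROOF OF THEOREM 3

### A. Upper Bound

By (1) and (2), the upper bound in (4) is a case of the following lemma.

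*Lemma 1:* Let finitely many orthogonal projections $W$ of a Euclidean space be applied at independent Poisson rates $a_W$. Let $M(t)$ be their product and $L=\sum a_W(I-W)$. Then
$$E\|M(t)\|^2\le\operatorname{tr}e^{-tL}.$$

The proof differentiates a norm whose exponent changes with time, a device due to Gross [Gro75]. Here the exponent runs from $\infty$ down to 1. A commutative relative of the lemma bounds the number of walks in a graph by the powers of its degrees [FG09].

*Proof:* Let $\rho(s)=E[M(s)^TM(s)]$. Conditioning on the first event gives
$$\rho'=-\sum_Wa_W(\rho-W\rho W),\qquad\rho(0)=I.\tag{9}$$
With positive probability no event occurs, so $0\prec\rho\preceq I$. Fix $t>0$. For $0<s\le t$, put
$$p=\frac ts,\qquad\varphi(s)=\frac1p\log\operatorname{tr}\rho(s)^p,\qquad\sigma=\frac{\rho^p}{\operatorname{tr}\rho^p}.$$
Then $\limsup_{s\to0}\varphi(s)\le0$ and $\varphi(t)=\log E\|M(t)\|^2$. Differentiating in both $p$ and $\rho$,
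$$\varphi'(s)=-\frac1t\operatorname{tr}(\sigma\log\sigma)+\frac{\operatorname{tr}(\rho^{p-1}\rho')}{\operatorname{tr}\rho^p}.\tag{10}$$

Work in an eigenbasis of $\rho$, with eigenvalues $r_k$. By Young's inequality and $W=W^T=W^2$,
$$\operatorname{tr}(\rho^{p-1}W\rho W)=\sum_{k,l}r_k^{p-1}r_lW_{kl}^2\le\sum_{k,l}\Big(\frac{p-1}pr_k^p+\frac1pr_l^p\Big)W_{kl}^2=\operatorname{tr}(\rho^pW).$$
By (9), the last term of (10) is therefore at most $-\operatorname{tr}(\sigma L)$.

The Gibbs variational principle [Car10] states that
$$-\operatorname{tr}(\sigma\log\sigma)-\operatorname{tr}(\sigma A)\le\log\operatorname{tr}e^{-A}$$
for symmetric $A$ and positive semidefinite $\sigma$ of trace 1. With $A=tL$, it gives $\varphi'(s)\le t^{-1}\log\operatorname{tr}e^{-tL}$. Integrating over $(0,t]$ proves the lemma. ∎

### B. Lower Bound

Reversing the order of independent contacts does not change their law, so $M(t)^T$ has the law of $M(t)$. Hence, by Jensen's inequality,
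$$D_i(t)=E\|M(t)^Tu_i\|^2=E\|M(t)u_i\|^2\ge\|e^{-tL}u_i\|^2=R_i(2t).\tag{11}$$
This gives the lower bounds in (4) and (5).

### C. The Worst Node

Let the contacts be pairwise, so that $L=\sum_eq_ev_ev_e^T$, where $q_e$ is the rate of the pair $e$. The next proof starts from a renewal equation, of a kind also used for stochastic gradient descent [PLPP21] and for averaging on tori [Sau24].

*Lemma 2:* Let $\mathcal U\subset H$ be a finite set of vectors of norm at most 1 that contains all the $v_e$. For every $T>0$,
$$\max_{y\in\mathcal U}E\|M(T)y\|^2\le3\max_{y\in\mathcal U}y^Te^{-TL}y.$$

*Proof:* Equation (9) now reads
$$\rho'=-L\rho-\rho L+\sum_eq_e(v_e^T\rho v_e)v_ev_e^T.$$
Fix $y\in\mathcal U$. Put $f(s)=\|e^{-sL}y\|^2$ and $A(t)=\max_{w\in\mathcal U}w^T\rho(t)w$. Variation of constants gives
$$\begin{aligned}y^T\rho(t)y&=f(t)+\int_0^t\sum_eq_e\,(v_e^Te^{-sL}y)^2\;v_e^T\rho(t-s)v_e\,ds\\&\le f(t)-\frac12\int_0^tf'(s)A(t-s)\,ds.\end{aligned}\tag{12}$$

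Let $\delta$ be the maximum on the right side of the lemma, and write $\delta=e^{-\beta T}$. The function $f$ is nonincreasing and log-convex, with $f(0)\le1$ and $f(T/2)\le\delta$. Therefore $f(s)\le e^{-2\beta s}+\delta$ for all $s\ge0$.

Let $m=\sup_t\max\{0,A(t)-e^{-\beta t}\}$, which is at most 1. Insert $A(t-s)\le e^{-\beta(t-s)}+m$ into (12) and integrate by parts:
$$\begin{aligned}y^T\rho(t)y&\le\frac12\Big[f(t)+e^{-\beta t}+\beta\int_0^tf(s)e^{-\beta(t-s)}ds\Big]+\frac m2\\&\le\frac12\Big[(e^{-2\beta t}+\delta)+e^{-\beta t}+(e^{-\beta t}-e^{-2\beta t}+\delta)\Big]+\frac m2\\&=e^{-\beta t}+\delta+\frac m2.\end{aligned}$$
Thus $m\le\delta+m/2$, and $A(T)\le e^{-\beta T}+2\delta=3\delta$. ∎

Take $\mathcal U$ to consist of the $u_i$ and the $v_{ij}=(u_i-u_j)/\sqrt2$. Since $v_{ij}^Te^{-tL}v_{ij}\le R_i(t)+R_j(t)$, Lemma 2 and (11) give the upper bound in (5).

### D. The Tail Bound

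We apply Lemma 1 to the exterior power $\wedge^kH$. For a matrix $A$, let $\Gamma_k(A)$ be the map
$$w_1\wedge\dots\wedge w_k\mapsto\sum_jw_1\wedge\dots\wedge Aw_j\wedge\dots\wedge w_k.$$
Choose an orthonormal basis of $H$ containing $v_e$. Then $\wedge^kW_e$ kills the basis wedges that contain $v_e$ and fixes the others. So it is an orthogonal projection, and $I-\wedge^kW_e=\Gamma_k(v_ev_e^T)$.

By linearity, the Laplacian of these projections is $\Gamma_k(L)$. Its eigenvalues are the sums of $k$ eigenvalues of $L$ with distinct indices. Lemma 1 therefore gives
$$E\operatorname{tr}\wedge^k(M^TM)\le\operatorname{tr}\wedge^ke^{-tL},\qquad M=M(t).$$
Multiplying by $2^{-k}$ and summing over $k$,
$$E\det\big(I+\tfrac12M^TM\big)\le\det\big(I+\tfrac12e^{-tL}\big)\le e^{nR(t)/2}.$$

For Gaussian noise,
$$E\big[e^{\|y(t)\|^2/4}\mid M\big]=\det\big(I-\tfrac12M^TM\big)^{-1/2}\le\det\big(I+\tfrac12M^TM\big),$$
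because $(1-r/2)^{-1/2}\le1+r/2$ on $[0,1]$. Markov's inequality now gives (6). This completes the proof of Theorem 3. ∎

## III. PROOFS OF THEOREMS 4 AND 5

*Notation:* For functions $F,G$ from network states to matrices on $H$, let
$$\langle F,G\rangle_\pi=\sum_z\pi(z)\operatorname{tr}\big(F(z)^TG(z)\big).$$
We use the same notation for functions with values in $H$. Define
$$(\mathcal L_1F)(z)=\sum_{z',W}a(z,z',W)\big(F(z)-WF(z')\big),$$
$$(\mathcal L_2F)(z)=\sum_{z',W}a(z,z',W)\big(F(z)-WF(z')W\big).$$
Conditioning on the first event shows that
$$(e^{-t\mathcal L_1}F)(z)=E_z[M(t)^TF(Z_t)],\qquad(e^{-t\mathcal L_2}F)(z)=E_z[M(t)^TF(Z_t)M(t)].$$
In particular,
$$nR(t)=\langle I,e^{-t\mathcal L_1}I\rangle_\pi,\qquad nD(t)=\langle I,e^{-t\mathcal L_2}I\rangle_\pi.\tag{13}$$

Assume for now that the process is reversible. Then both operators are self-adjoint. Write $X=F(z)$, $Y=F(z')$ and $Q=I-W$, and let $\sum c$ denote the sum over $(z,z',W)$ with weights $c(z,z',W)$. The forms $\mathcal E_k(F)=\langle F,\mathcal L_kF\rangle_\pi$ are
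$$\mathcal E_1(F)=\tfrac12\sum c\,\big(\|W(X-Y)\|^2+\|QX\|^2+\|QY\|^2\big),\tag{14}$$
$$\mathcal E_2(F)=\tfrac12\sum c\,\big(\|W(X-Y)W\|^2+\|X-WXW\|^2+\|Y-WYW\|^2\big).\tag{15}$$
The Dirichlet form of the chain $Z_t$ alone is $\mathcal E_0(F)=\frac12\sum c\,\|X-Y\|^2$. By (14), $\mathcal E_0\le2\mathcal E_1$.

The operator $\mathcal L_1$ acts on each column separately. Let $\mu_1\le\mu_2\le\cdots$ be its eigenvalues on $H$-valued functions, with orthonormal eigenfunctions $\psi_k$. Then (13) gives
$$nR(t)=\sum_ke^{-\mu_kt}\|E_\pi\psi_k\|^2,\qquad\|E_\pi\psi_k\|\le1,\qquad\sum_k\|E_\pi\psi_k\|^2=n-1.\tag{16}$$
So $R$ is nonnegative and nonincreasing.

### A. Upper Bound

The first lemma says that the second moment dissipates almost as fast as the first.

*Lemma 3:* If every $F(z)$ is symmetric, then $\mathcal E_1(F)\le\frac32\mathcal E_2(F)$.

*Proof:* For symmetric $X$,
$$\|QX\|^2=\|QXQ\|^2+\|WXQ\|^2,\qquad\|X-WXW\|^2=\|QXQ\|^2+2\|WXQ\|^2,$$
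and likewise for $Y$. Also,
$$\|W(X-Y)\|^2\le\|W(X-Y)W\|^2+2\|WXQ\|^2+2\|WYQ\|^2.$$
Substitute these into (14) and (15). The terms $\|WXQ\|^2$ and $\|WYQ\|^2$ receive coefficient 3 in the bound for (14) and coefficient 2 in (15). All other terms agree. ∎

The second lemma is the main step. A function of low energy is carried almost unchanged by the contacts, and it also changes little as the network state moves. Together these facts force the walk to return. The conclusion is a weak Poincaré inequality in the sense of [Lig91], [RW01], and we use it in the way those papers do.

*Lemma 4:* If every $F(z)$ has operator norm at most 1, then, for all $s\ge0$,
$$\|F\|_\pi^2\le6s\,\mathcal E_1(F)+nR(s).$$

*Proof:* Put $t=s/2$ and $\mathcal E=\mathcal E_1(F)$. Consider the random matrices
$$U=F(Z_0),\qquad V=F(Z_t),\qquad N=M(t)U.$$
Let $\ell=\|F\|_\pi^2-E\|N\|^2$, which is nonnegative. Using $e^{-x}\ge1-x$ on the spectrum of $\mathcal L_1$,
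$$E\operatorname{tr}(V^TN)=\langle F,e^{-t\mathcal L_1}F\rangle_\pi\ge\|F\|_\pi^2-t\mathcal E.$$
Therefore $E\|V-N\|^2\le2t\mathcal E-\ell$. The same argument for the chain $Z_t$ alone gives
$$E\|U-V\|^2\le2t\,\mathcal E_0(F)\le4t\mathcal E.$$
Combining the two bounds,
$$\begin{aligned}\|F\|_\pi^2-E\operatorname{tr}(U^TN)&=\tfrac12\big(E\|U-N\|^2+\ell\big)\\&\le E\|U-V\|^2+E\|V-N\|^2+\tfrac12\ell\;\le\;6t\mathcal E.\end{aligned}\tag{17}$$

Now let $A=e^{-t\mathcal L_1}I$, so that $A(z)=E_z[M(t)^T]$. By (13) and self-adjointness, $\|A\|_\pi^2=nR(s)$. The hypothesis gives $\|FF^T\|_\pi\le\|F\|_\pi$. Hence
$$E\operatorname{tr}(U^TN)=\langle A,FF^T\rangle_\pi\le\tfrac12nR(s)+\tfrac12\|F\|_\pi^2.$$
Substituting this into (17) proves the lemma. ∎

*Proof of the upper bounds in Theorem 4:* Let $\rho_t=e^{-t\mathcal L_2/2}I$ and $\Phi(t)=\|\rho_t\|_\pi^2/n$. By (13), $\Phi=D$. Each $\rho_t(z)$ is symmetric with $0\preceq\rho_t(z)\preceq I$, and $\Phi'(t)=-\mathcal E_2(\rho_t)/n$. Lemmas 3 and 4 give
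$$\Phi(t)\le R(s)-9s\,\Phi'(t).$$
Integrating this differential inequality,
$$\Phi(t+u)\le R(s)+e^{-u/(9s)}\Phi(t).\tag{18}$$
Since $\Phi(0)\le1$, this proves the upper bound in (7).

Next suppose that $\Phi(t)\le2^{j+1}\delta$. Take $s=T_{\rm ret}(2^{j-1}\delta)$, which we may assume finite, and $u=13s\ge9s\log4$. Then (18) gives $\Phi(t+u)\le2^j\delta$. (If $s=0$, use $\Phi\le\Phi(0)=R(0)$ instead.) Doing this for $j=J-1,\dots,0$ proves the upper bound in (8).

Finally, drop reversibility. By stationarity, the adjoint $\mathcal L_2^*$ is the operator of the time-reversed contact process. Both $\mathcal L_2$ and $\mathcal L_2^*$ have the quadratic form $\mathcal E_2$ of the symmetrization. So (18), with $R$ taken from the symmetrization, holds for $\Phi$ and for the function $\Phi^*$ defined in the same way from $\mathcal L_2^*$. By (13) and the Cauchy–Schwarz inequality, $D\le\sqrt{\Phi\Phi^*}$. Both upper bounds follow as before. ∎

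### B. Lower Bound

In the reversible case, Jensen's inequality gives
$$nR(2t)=\sum_z\pi(z)\|E_zM(t)\|^2\le E\|M(t)\|^2=nD(t).$$
This is the lower bound in (7), and it implies the one in (8). Theorem 4 is proved. ∎

### C. The Logarithm Is Necessary

We build a process with one slow eigenfunction and tune a parameter so that its mean vanishes. By (16), it then does not contribute to $R$.

Let $n=3$. Then $H$ is a plane, and the three matrices $W_{ij}$ project onto three lines at angles of $60^\circ$. Let $f_j$ be the unit vector at angle $60j$ degrees from one of these lines, and let $\Pi_j$ be the projection onto $f_j$. Each $\Pi_j$ is one of the three pairwise averaging matrices.

Fix an integer $m\ge128$ and a parameter $\omega\ge m/32$. The states are $-m,\dots,m$, and the events are as follows.

- State 0 moves to each of $\pm1$ at rate 1. A state $k\ne0$ moves one step toward 0 at rate $\omega$ and, if $|k|<m$, one step away from 0 at rate $4\omega$.
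- Moves between 0 and $\pm1$ apply $\Pi_{\pm1}$. Moves between $\pm1$ and $\pm2$ apply $\Pi_{\pm2}$. All other moves apply $I$.
- In state 0, $\Pi_0$ is applied at rate $\omega$. In states $\pm m$, each $W_{ij}$ is applied at rate $8\omega/3$. Since $\sum_{i<j}v_{ij}v_{ij}^T=\frac32I$, the latter events contribute $4\omega I$ to $\mathcal L_1$.

The process is reversible, with $\pi$ proportional to $w_0=1$ and $w_k=4^{|k|-1}/\omega$. The weights sum to at most $4^m$. While the state remains 0, the vector $f_0$ is unchanged, so
$$D(t)\ge\tfrac13\,4^{-m}e^{-2t}.\tag{19}$$

*The spectrum.* We compute norms and forms with $w$ in place of $\pi$, and set $F(\pm(m+1))=0$. Let $F$ take values in $H$. The edge from $k$ to $k+1$, for $1\le k<m$, contributes at least $4^k(\|F(k)\|-\|F(k+1)\|)^2$ to $\mathcal E_1$. The contacts in state $m$ supply the same term for $k=m$. By the triangle inequality,
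$$\sum_{k=1}^m4^k\big(\|F(k)\|-\|F(k+1)\|\big)^2\ge\frac14\sum_{k=1}^m4^k\|F(k)\|^2=\omega\sum_{k=1}^mw_k\|F(k)\|^2.$$
Adding the negative states and the contacts in state 0, we obtain
$$\mathcal E_1(F)\ge\omega\big(\|F\|_w^2-(f_0^TF(0))^2\big).$$
So $\mu_2\ge\omega\ge4$. The function equal to $f_0$ at state 0 and zero elsewhere shows that $\mu_1\le2$.

Thus $\mu_1$ is simple, and its eigenfunction $\psi$ can be scaled so that $f_0^T\psi(0)=1$. The process is invariant under $k\mapsto-k$ combined with reflection in the line of $f_0$, and hence so is $\psi$. It follows that $\psi(0)=f_0$ and that $\sum_kw_k\psi(k)=S(\omega)f_0$ for a continuous real function $S$.

*The sign of $S$.* Put $\nu=\mu_1/\omega\le\frac12$. Let $g_k=4^kf_2^T\psi(k)$ for $1\le k\le m$, with $g_0=f_2^T\Pi_1f_0=\frac14$ and $g_{m+1}=0$. The eigenvalue equation gives
$$(5-\nu)g_k=4g_{k-1}+g_{k+1},\qquad1\le k\le m.$$
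The nonnegative tridiagonal matrix on the right has spectral radius at most $4<5-\nu$. By its Neumann series, the solution is unique and increases with $\nu$. Solving at $\nu=0$ gives
$$g_k\ge\frac{4^{m+1}-4^k}{4(4^{m+1}-1)}\ge\frac3{16}.$$

The components of $\psi(k)$ orthogonal to $f_2$, for $k\ge2$, satisfy a system of the same form with zero boundary values, so they vanish. For $k=1$ that component has length at most $\|\Pi_1f_0\|/(5-\nu)\le\frac18$. Since $f_0^Tf_2=-\frac12$,
$$\Big|S(\omega)-1+\frac1{4\omega}\sum_{k=1}^mg_k\Big|\le\frac1{4\omega}.$$
At $\omega=m/32$ this gives $S\le1-\frac32+\frac1{16}<0$. As $\omega\to\infty$ the $g_k$ stay bounded, so $S\to1$. Choose $\omega$ with $S(\omega)=0$.

By (16), we now have $R(t)\le e^{-mt/32}$. With $\delta=16^{-m}$, this gives $T_{\rm ret}(\delta^2)\le178$, while (19) gives $T_{\rm est}(\delta)\ge m/2$. Since $m/356\ge10^{-3}\log(1/\delta)$, Theorem 5 follows. ∎

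## IV. OPTIMAL AVERAGING ALGORITHM

The *mean Laplacian* of a reversible process is $\bar L=\sum c\,(I-W)$. Given a connected graph, call a reversible process *admissible* if $\bar L\preceq L(P)$ for some $P$ on the graph. This includes every reversible pairwise process in which each node calls its neighbors at an average total rate of at most 1. Write $D_P$ and $R_P$ for the functions of $\mathcal A(P)$.

The function $R_P(t)=\frac1n\operatorname{tr}e^{-tL(P)}$ is convex in $P$, because $A\mapsto\operatorname{tr}e^A$ is convex on symmetric matrices [Car10]. Minimizing it solves the design problem up to a factor of two in time, even against correlated schedules.

*Theorem 6:* If a reversible process has $\bar L\preceq L(P)$, then
$$D(t)\ge R_P(2t)\ge D_P(2t).$$
Consequently, if $P^*$ minimizes $R_P(t)$, then $D_{P^*}(t)\le D(t/2)$ for every admissible process.

*Proof:* For a unit vector $y\in H$, viewed as a constant function, $\mathcal E_1(y)=y^T\bar Ly$. Jensen's inequality for the spectral measure of $\mathcal L_1$ gives
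$$y^TE[M(t)]\,y\ge\exp(-t\,y^T\bar Ly).\tag{20}$$
Summing over an eigenbasis of $L(P)$ gives $R\ge R_P$. Now use (7) and (4). ∎

### A. Distributed Optimization

The subgradient method of [BGPS05] needs an eigenvector of the whole network at each step. In contrast, the gradient of $R_P(t)$ can be estimated locally, by gossiping on random signs.

Suppose that the nodes share a clock and know a bound $\Delta\ge2$ on the degrees. Start from the natural algorithm, set $\eta=\sqrt{\log\Delta/(2K)}$, and repeat the following round $K$ times.

1. Each node draws a fair sign $\xi_i$. The network runs $\mathcal A(P)$ from $x(0)=\xi$ for time $t$.
2. Each node $i$ obtains $\xi_j$ and $x_j(t)$ from all its neighbors, and forms $G_{ij}=\frac12(\xi_i-\xi_j)(x_i(t)-x_j(t))$.
3. Each node $i$ multiplies $P_{ij}$ by $e^{\eta G_{ij}}$ and renormalizes its row.

Let $\bar P$ be the average of the $K$ matrices that were used.

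*Theorem 7:* The output satisfies
$$E\,D_{\bar P}(t)\le\min_PR_P(t)+t\sqrt{8\log\Delta/K}.$$

*Proof:* Given the current $P$,
$$EG_{ij}=v_{ij}^Te^{-tL(P)}v_{ij}=-\frac nt\,\frac{\partial R_P(t)}{\partial P_{ij}}.$$
By convexity,
$$R_P(t)-R_{P^*}(t)\le\frac tn\sum_{i,j}(P^*_{ij}-P_{ij})\,EG_{ij}.$$
Each node runs the exponential weights method with at most $\Delta$ actions and gains in $[-2,2]$. Its regret over $K$ rounds is at most $\eta^{-1}\log\Delta+2\eta K=\sqrt{8K\log\Delta}$ [CL06, Theorem 2.2, rescaled]. Sum over nodes and average over rounds. Then use convexity once more, together with $D_{\bar P}\le R_{\bar P}$. ∎

The number of rounds depends on the deadline, the tolerance and the degree bound. It does not otherwise depend on $n$, and it does not depend on the spectral gap.

## V. APPLICATIONS

We first record a way to compare a correlated process with an independent one.

*Lemma 5:* Consider a reversible process, and a Laplacian $L$ with least eigenvalue $\lambda$. Suppose that a linear map $f\mapsto b\in H$ on $H$-valued functions satisfies
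$$\|f-b\|_\pi^2\le\tau\,\mathcal E_1(f),\qquad b^TLb\le\kappa\,\mathcal E_1(f).$$
Then
$$R(t)\le\frac1n\operatorname{tr}e^{-tL/(4\kappa)}+e^{-t/(4\tau)},\qquad D(t)\le\exp\Big(-\frac t6\min\Big\{\frac\lambda\kappa,\frac1\tau\Big\}\Big).$$

*Proof:* Suppose that $\mu_k<1/(4\tau)$. On the span of $\psi_1,\dots,\psi_k$ we have $\|b\|\ge\frac12\|f\|_\pi$, and so $b^TLb\le4\kappa\mu_k\|b\|^2$. The image of this span has dimension $k$. By the min-max principle, the $k$-th smallest eigenvalue of $L$ is at most $4\kappa\mu_k$. The first bound now follows from (16).

The case $k=1$ gives $\mu_1\ge\frac14\min\{\lambda/\kappa,1/\tau\}$. By Lemma 3, $D'=-\mathcal E_2(\rho_t)/n\le-\frac23\mu_1D$, which gives the second bound. ∎

### A. Wireless Network

The geometric random graph $G^d(n,r)$ has $n$ uniform points in $[0,1]^d$, joined when their distance is at most $r$. Constants in this subsection depend only on $d$.

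To model *fading*, let a stationary reversible finite chain with relaxation time $\tau$ determine which links are up. Each link is up with probability at least $p$, and different links may be dependent. A call over a link that is down is lost.

*Theorem 8:* Let $r\le1$ and $nr^d\ge C_0\log n$, with $C_0$ large enough. With high probability over the graph, the following hold for all $1/n\le\delta\le1/4$. The natural algorithm has
$$T_{\rm est}(\delta)=\Theta\big(\log\delta^{-1}+(nr^d\delta)^{-2/d}\big),$$
and no admissible process is faster by more than a constant factor. Under fading, the natural algorithm has
$$T_{\rm est}(\delta)=O\Big(\frac{1+\tau}p\big(\log^2\delta^{-1}+(nr^d\delta)^{-2/d}\big)\Big).$$

*Proof:* Divide the cube into $m^d$ equal cells, where $m$ is a power of two in $[2\sqrt d/r,4\sqrt d/r)$. Nodes in the same cell or in face-adjacent cells are neighbors. By the Chernoff bound, with high probability every cell holds between $\nu/2$ and $2\nu$ nodes, where $\nu=n/m^d$. All degrees are then $\Theta(\nu)$. For a power of two $\ell$ with $1\le\ell\le m$, group the cells into *boxes* of $\ell^d$ cells.

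*Upper bound.* Let $L$ be the natural Laplacian. Each edge has rate $\Theta(1/\nu)$. So $x^TLx$ bounds, up to a constant, the sum of squared deviations from the cell means. It also bounds $\nu$ times the sum of squared differences of adjacent cell means. By the Poincaré inequality for a grid of side $\ell$,
$$x^TLx\ge c\,\ell^{-2}\|x\|^2$$
whenever $x$ sums to zero on every box.

Hence fewer than $(m/\ell)^d$ eigenvalues of $L$ lie below $c/\ell^2$. The $k$-th smallest is therefore at least $c'\min\{1,k^{2/d}/m^2\}$. Summing over $k$,
$$R(t)\le e^{-c't}+\frac C{nr^dt^{d/2}}.\tag{21}$$
Theorem 3 gives the upper bound for the natural algorithm.

*Lower bound.* By Theorem 6, it suffices to bound $R_P$ from below for every $P$. Since $\operatorname{tr}L(P)=n$, Jensen's inequality gives $R_P(t)\ge\frac12e^{-2t}$. This accounts for the term $\log\delta^{-1}$.

For $\ell\ge4$, take in each box a function with Lipschitz constant $O(m/\ell)$ that equals 1 on the concentric cube of half the side and vanishes outside the box. A combination $x$ of these functions with coefficient vector $\alpha$ has $\|x\|^2\ge c\nu\ell^d\|\alpha\|^2$. Across an edge, $x$ changes by $O(1/\ell)$ times the largest coefficient of the $O(1)$ nearby boxes. The rows of $P$ sum to 1, so
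$$x^TL(P)x\le C\ell^{-2}\nu\ell^d\|\alpha\|^2.$$
The min-max principle on $\mathbb R^n$ gives
$$R_P(t)+\frac1n\ge\frac{(m/\ell)^d}n\,e^{-C't/\ell^2}.$$
Choose an integer power of two $\ell$ with $4n\delta\le(m/\ell)^d<2^{d+2}n\delta$. Then $\ell<m$ and $\ell^2=\Theta((nr^d\delta)^{-2/d})$. If $\ell\ge4$, the inequality $R_P(t)\le\delta$ forces $t\ge\ell^2\log2/C'$. If $\ell<4$, this term is $O(1)$ and is absorbed by the first.

*Fading.* Let $L(z)$ be the part of $L$ on the links that are up in state $z$. Then
$$\mathcal E_1(f)=\mathcal E_0(f)+E_\pi[f^TL(z)f],\qquad E_\pi L(z)\succeq pL,\qquad L(z)\preceq L\preceq CI.$$
Take $b=E_\pi f$. The definition of the relaxation time gives $\|f-b\|_\pi^2\le\tau\mathcal E_0(f)$, and so
$$p\,b^TLb\le2E_\pi[f^TL(z)f]+2C\tau\,\mathcal E_0(f).$$
Lemma 5 applies with $\kappa=O((1+\tau)/p)$. With (21), it gives, for all $0<u\le1$,
$$T_{\rm ret}(u)=O\Big(\frac{1+\tau}p\big(\log(2/u)+(nr^du)^{-2/d}\big)\Big).$$
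Summing as in (8) completes the proof. ∎

**Implication.** Without fading, the average error comes within a factor of two of the centralized error in time $\Theta(\log n+r^{-2})$. Theorem 1 guarantees only $O(r^{-2}\log n)$. Coarser estimates are available sooner, and at no accuracy in the stated range does tuning improve the order of the time.

### B. Peer-to-Peer Network

A simple way to avoid clocks at all nodes, and to avoid overlapping exchanges, is to circulate one token. At rate 1, its holder picks a uniform neighbor, averages with it, and hands over the token. Consecutive contacts then always share a node.

Let the graph be connected with $m$ edges. The state is the position of the token, $\pi(i)=\deg(i)/2m$, and $c(i,j,W_{ij})=1/2m$. So the process is reversible. Its mean Laplacian $\bar L=\frac1m\sum_ev_ev_e^T$ is that of independent gossip on uniformly chosen edges at total rate 1. Let $\lambda$ be the least eigenvalue of $\bar L$.

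*Theorem 9:* On every connected graph, with the token started from $\pi$, we have $D(t)\le e^{-\lambda t/24}$. For $\epsilon\le\min\{1/n,1/4\}$,
$$\frac{\log\epsilon^{-1}}{4\lambda}\le T_{\rm ave}(\epsilon)\le\frac{96\log\epsilon^{-1}}\lambda.$$

*Proof:* For an $H$-valued function $f$, let $h_i$ be the $i$-th coordinate of $f(i)$, and let $b$ be the projection of $h$ onto $H$. For an edge $\{i,j\}$, with $W=W_{ij}$ and $Q=I-W$,
$$h_i-h_j=(Qf(i))_i+\big(W(f(i)-f(j))\big)_i-(Qf(j))_j.$$
Each of these three vectors has entries of equal magnitude at $i$ and $j$. Hence
$$(h_i-h_j)^2\le\tfrac32\big(\|Qf(i)\|^2+\|W(f(i)-f(j))\|^2+\|Qf(j)\|^2\big).$$
Summing over edges and using (14) gives $b^T\bar Lb\le\frac32\mathcal E_1(f)$.

A real function $g$ on the nodes satisfies $(g(z)-g(i))^2\le\frac2\lambda g^T\bar Lg=\frac2\lambda\mathcal E_0(g)$. Apply this to the $i$-th coordinate of $f$, average over $z$, and sum over $i$:
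$$\|f-b\|_\pi^2\le\|f-h\|_\pi^2\le\frac2\lambda\mathcal E_0(f)\le\frac4\lambda\mathcal E_1(f).$$
Lemma 5 now gives $D(t)\le e^{-\lambda t/24}$, and (3) gives the upper bound on $T_{\rm ave}$.

For the lower bound, let $y$ be a unit eigenvector of $\bar L$ for $\lambda$. By (20), $E\|M(t)y\|^2\ge e^{-2\lambda t}$. After time $T_{\rm ave}(\epsilon)$ this expectation is at most $2\epsilon\le\sqrt\epsilon$. ∎

**Implication.** At these accuracies, a single token needs the same number of exchanges as independent uniform edges, up to a universal constant, however slowly it explores the graph.

## VI. CONCLUSION

We have shown that the mean-square error of gossip on independent readings is governed by the return probability of one random walk. For independent contacts, the two agree up to a factor of two in time. For stationary reversible Markov contacts, they agree up to a factor of two in accuracy and a logarithmic factor in time, and the logarithm cannot be removed in general. The comparison turns design for a given deadline into a convex problem that the nodes can solve approximately with local information.

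The worst-node and tail bounds were proved only for independent pairwise contacts. For non-reversible processes, such as motion with momentum, we obtained only upper bounds through the symmetrization. A two-sided description of that case is left open.
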